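# Gaussian tails take over the leapfrog re-embedding in the plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Tan and Vavasis prepare data in $\mathbb R^d$ for sum-of-norms (SON) clustering by applying multidimensional scaling to leapfrog distances. We ask which data points determine the new coordinates when the distribution has Gaussian tails. For $d\ge3$ the bulk of the sample does, and we prove a recovery guarantee for Gaussian mixtures. For $d=2$ a vanishing fraction of the sample does. The top eigenvalue is asymptotic to an explicit multiple of $\log\log n$, and the subsequent coordinates converge, in pairs, to the principal components of distances to points at infinity. Consequently, noisy concentric circles are not separated in any fixed embedding dimension $L\ge2$. There are also arbitrarily well separated planar Gaussian mixtures that SON clustering recovers before re-embedding but, for every fixed $L$, not after it. Appending one coordinate of pure noise restores their recovery.

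## 1 Introduction

Sum-of-norms clustering [10, 15, 17] groups points $b_1,\dots,b_n$ by solving

$$\min_{\mathbf x_1,\dots,\mathbf x_n}\ \frac12\sum_i|\mathbf x_i-b_i|^2+\lambda\sum_{i<j}|\mathbf x_i-\mathbf x_j|, \tag{1}$$

where $|\cdot|$ is the Euclidean norm. Indices with equal optimal $\mathbf x_i$ form a cluster. The method recovers well-separated Gaussian mixtures [14], but finds only convex clusters [16].

Jiang, Tan and Vavasis [13] therefore re-embed the data $a_1,\dots,a_n\in\mathbb R^d$ first. They compute *leapfrog* distances and convert them to points $b_i\in\mathbb R^L$ by multidimensional scaling (MDS). They prove recovery for clusters with disjoint compact supports and for Gaussian mixtures on the line. They also conjecture an analogue for Gaussian mixtures in higher dimensions.

Leapfrog distance places points of low density very far from everything else, and MDS gives large weight to distant points. This raises a question: *are the new coordinates determined by the clusters, or by the tails?* We show that the clusters determine them when $d\ge3$ and the tails when $d=2$. The conjecture holds in a precise form for $d\ge3$, and fails for general Gaussian mixtures in the plane.

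Leapfrog distance is also known as the edge-squared metric [5] and as the sample Fermat distance with exponent two. Its limit theory starts with Howard and Newman [11]. The extensions to nonuniform densities in [6, 7, 12] concern compact supports or fixed pairs of points. Groisman, Jonckheere, Serres and Sued [8] prove consistency of Fermat $k$-means on compact manifolds. They also relate log-concavity to nonpositive curvature of the limiting metric, and determine when a one-dimensional Gaussian has a finite first moment in that metric.

Large-sample limits of MDS are studied by Adams, Blumstein and Kassab [1], Lim and Mémoli [19], and Kroshnin, Stepanov and Trevisan [9], the last under a fourth-moment assumption. In our planar problem even the second moment is infinite, and the limit is of a different kind. It is built from Busemann functions, which HoroPCA [4] uses by design in hyperbolic space and which MDS produces here on its own.

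Section 2 estimates leapfrog distances in the tails. Section 3 identifies the limiting spectrum and coordinates in the plane. Section 4 gives the consequences for clustering, and Section 5 lists what remains open. Proofs are in the appendices.

The planar results hold for fixed $L$ as $n\to\infty$. Since $\log\log n$ grows very slowly, they do not conflict with the experiments in [13]. They do rule out asymptotic guarantees of the kind proved there.

## 2 From coordinates to distances: Gaussian tails

Let $d\ge2$, and let $a_1,a_2,\dots$ be i.i.d. with law $P$ and density $f$. We say that $f$ has *Gaussian tails* if it is smooth and positive and

$$\sup_x|\nabla\log f(x)+Ax|<\infty$$

for a positive definite matrix $A=\Sigma^{-1}$. Two families of examples are:

- any compactly supported signal plus $N(0,\Sigma)$ noise, such as noisy circles or half-moons;
- any Gaussian mixture in which some covariances equal $\Sigma$ and the others are strictly smaller, and in particular any spherical mixture.

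The leapfrog distance $\mathrm{LF}(a_i,a_j)$ is the least sum of squared hop lengths over paths from $a_i$ to $a_j$ in $\{a_1,\dots,a_n\}$. Its continuum counterpart is the complete Riemannian distance

$$\rho(x,y)=\inf_{\gamma:x\to y}\int_\gamma w\,ds,\qquad w=f^{-1/d}.$$

Put $r(x)=1+\rho(0,x)$.

**Lemma 1.** *If $f$ has Gaussian tails, then as $|x|\to\infty$,*

$$r(x)=\bigl(1+O(1/|x|)\bigr)\frac{d\cdot w(x)}{|Ax|}.$$

Thus $r^2f\sim d^2f^{1-2/d}/|Ax|^2$. This is integrable for $d\ge3$. For $d=2$ its integral diverges logarithmically. A sample reaches out to radius of order $\sqrt{\log n}$, which is the origin of $\log\log n$.

We use the following consequence of [11, Theorem 2.2]. In a Poisson process of unit intensity, let $T(u,v)$ be the leapfrog distance between the points nearest to $u$ and $v$. There are $\kappa,c,C>0$, depending only on $d$, such that

$$\mathbb P\bigl[\,|T(u,v)-\kappa|u-v||>|u-v|^{3/4}\bigr]\le C\exp(-|u-v|^c). \tag{2}$$

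Define

$$\rho_n=n^{1/d}\,\mathrm{LF}/\kappa,\qquad Z_\epsilon=\{x:r(x)\le n^{(1-\epsilon)/d}\}.$$

"With high probability" means with probability tending to one.

**Theorem 2.** *Let $f$ have Gaussian tails and fix $\epsilon\in(0,1/4]$.*

*(a) There is $c>0$ such that, with high probability, all data points $x,y\in Z_\epsilon$ satisfy*

$$|\rho_n(x,y)-\rho(x,y)|\le n^{-c}(r(x)+r(y)),$$

*and any hop from $x$ in a shortest leapfrog path changes $r$ by at most $n^{-c}r(x)$.*

*(b) There is $C$, depending only on $f$, such that for every $\delta>0$,*

$$\limsup_{n\to\infty}\ \mathbb P\Bigl[\frac1n\sum_{a_i\notin Z_\epsilon}\rho_n(a_1,a_i)^2>\delta\Bigr]\le C\epsilon/\delta .$$

Both statements are proved in Appendix A.

## 3 From distances to coordinates in the plane

The re-embedding of [13] uses the matrix

$$G_{ij}=\mathrm{LF}(a_i,a_j)^2-\mathrm{LF}(a_1,a_i)^2-\mathrm{LF}(a_1,a_j)^2 .$$

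Order its eigenvalues so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$, with orthonormal eigenvectors $q_\ell$. The new coordinates are

$$b_i(\ell)=|\lambda_\ell|^{1/2}q_\ell(i),\qquad \ell=1,\dots,L.$$

We write $o=a_1$. The limiting objects below depend on this point.

### 3.1 Distances to infinity

Let $d=2$. We call Gaussian tails *round* if $\Sigma$ is a multiple of the identity. We call them *elongated* if $\Sigma$ has distinct eigenvalues and, for some constant $c_0$, the function $\log f(x)+\frac12x\cdot Ax-c_0$ and its first two derivatives tend to zero at infinity. A mixture has elongated tails if it has a nonspherical component, centered at the origin, whose covariance strictly dominates all the others.

Choose the first coordinate vector $e_1$ to be a top eigenvector of $\Sigma$. Let $\nu$ be the probability measure on the unit circle proportional to $d\theta/|A\theta|^2$. The *Busemann function* of a unit vector $\theta$ is

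$$\beta_\theta(x)=\lim_{s\to\infty}\bigl(\rho(x,s\theta)-\rho(o,s\theta)\bigr).$$

**Lemma 3.** *Suppose the tails are round or elongated. For almost every $\theta$ this limit exists for all $x$, and*

$$H_\infty(x,\theta):=\rho(o,x)-\beta_\theta(x)$$

*belongs to $L^2(P\times\nu)$. In the elongated case there are two functions $\beta_\pm$ such that $\beta_\theta=\beta_\pm$ whenever $\pm\theta\cdot e_1>0$.*

The proof is in Appendix C. Put $\bar\beta=\int\beta_\theta\,d\nu$. The centered kernel is square integrable, so it has a singular value decomposition

$$B(x,\theta):=\beta_\theta(x)-\bar\beta(x)=\sum_ks_k\,u_k(x)\,v_k(\theta),\qquad s_1\ge s_2\ge\cdots .$$

Here $(u_k)$ is orthonormal in $L^2(P)$ and $(v_k)$ in $L^2(\nu)$. We take the continuous versions $u_k=s_k^{-1}\int Bv_k\,d\nu$, and set $s_k=0$ beyond the rank.

### 3.2 Properties of the $b_i$'s

Write $p_i\approx p_i'$ if $n^{-1}\sum_{|a_i|\le M}(p_i-p'_i)^2\to0$ in probability for every $M$. Our main result is proved in Appendix D.

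**Theorem 4.** *Let $d=2$, let the tails be round or elongated, and put*

$$\Lambda=4\pi\det\Sigma\cdot\log\log n .$$

*Fix $\ell\ge2$ and let $k=\lfloor\ell/2\rfloor$. Then, in probability,*

$$\frac{\lambda_1}{\Lambda}\to2\kappa^2,\qquad \frac{|\lambda_\ell|}{\sqrt\Lambda}\to2\kappa^2s_k .$$

*Moreover,*

$$\sqrt n\,b_i(1)\approx\pm\sqrt2\,\kappa\,\bar\beta(a_i),\qquad \frac{\sqrt n}{\Lambda^{1/4}}\,b_i(\ell)\approx\kappa\sqrt{s_k}\,u(a_i).$$

*Here $u$ is a random unit vector in $\operatorname{span}\{u_j:s_j=s_k\}$, which may depend on $n$, and $u=0$ if $s_k=0$.*

**Remarks.**

1. To first order, $\lambda_1$ depends on $f$ only through $\det\Sigma$, and $\lambda_2/\lambda_1\to0$ whatever the number of clusters. Euclidean distances would make $G$ negative semidefinite, so $\lambda_1$ has the non-Euclidean sign.
2. If $s_k$ is simple, coordinates $2k$ and $2k+1$ agree up to sign in the limit. On the bulk of the sample they exceed the first coordinate by a factor of order $\Lambda^{1/4}$.
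3. For elongated tails $B$ has rank one. The bulk collapses onto a line for every fixed $L$.
4. The conclusion of [13] mentions distances to a few basepoints as an alternative to MDS. In the plane, MDS itself becomes a basepoint method, with the basepoints at infinity.

## 4 Recovery of clusters by sum-of-norms clustering

Consider a mixture with $K\ge2$ components. We say that (1) *$\alpha$-recovers* it if, for some $\lambda$, there are $K$ distinct clusters such that the $k$th contains at least a fraction $\alpha$ of the points drawn from component $k$.

### 4.1 Gaussian mixtures in dimension three and higher

Let $D_{\min}$ and $D_{\max}$ be the least and greatest $\rho$-distances between two of the means.

**Theorem 5.** *Fix $d\ge3$, $L\ge K-1$, $\delta>0$, and the weights and covariances of a Gaussian mixture. There is $C$ with the following property. Suppose the means are such that $f$ has Gaussian tails and*

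$$D_{\min}^2\ge C(1+D_{\max}).$$

*Then for all large $n$, with probability at least $1-\delta$, SON clustering of the re-embedded points $(1-\delta)$-recovers the mixture.*

Since $\rho(x,y)\ge c|x-y|$ uniformly in the means, the inequality holds for any two sufficiently distant components.

### 4.2 Concentric circles in the plane

**Theorem 6.** *Let $f$ be a rotationally symmetric planar density with Gaussian tails. Fix $L\ge2$ and two disjoint annuli $S_1,S_2$ centered at the origin. With high probability, there is no $\lambda$ for which SON clustering of the re-embedded points puts the data from $S_1$ in one cluster and the data from $S_2$ in another.*

This applies to two concentric circles with any positive amount of isotropic Gaussian noise. In contrast, data supported on two disjoint annuli are covered by the recovery theorem of [13].

### 4.3 A Gaussian mixture in the plane

Consider

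$$\tfrac23\,N\bigl(0,\operatorname{diag}(3,2)\bigr)+\tfrac16\,N(\Delta e_2,I)+\tfrac16\,N(-\Delta e_2,I). \tag{3}$$

**Theorem 7.**

*(a) Given $\delta>0$, if $\Delta$ is large, then SON clustering of the original points $(1-\delta)$-recovers (3) with high probability.*

*(b) There is $\Delta_0$ such that for all $\Delta\ge\Delta_0$, all $L\ge1$ and all $\alpha>1/2$, the probability that SON clustering of the re-embedded points $\alpha$-recovers (3) tends to zero.*

*(c) Append an independent standard normal coordinate to each point before re-embedding. Given $L\ge2$ and $\delta>0$, if $\Delta$ is large, then for all large $n$ the mixture is $(1-\delta)$-recovered with probability at least $1-\delta$.*

Theorems 5–7 are proved in Appendix E.

## 5 Conclusion and future direction

For data with Gaussian tails, the plane is the critical case of the leapfrog re-embedding. There the coordinates are eventually set by the tails, and re-embedding can destroy a recovery guarantee that the original data satisfy.

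Several questions remain. Mixture (3) has one nonspherical component. Theorem 4 identifies the limit for all spherical planar mixtures, but we have not determined which of them are recovered. We have not treated $L$ growing with $n$. Finally, for hop costs $|a_i-a_j|^p$, the moment computation after Lemma 1 suggests the critical dimension $d=2(p-1)$. We have proved this only for $p=2$.

## A Derivation of the distance estimates

Constants $c,C>0$ may change from line to line.

### A.1 Proof of Lemma 1

We have $\nabla\log w=Ax/d+O(1)$, so $\log w=x\cdot Ax/(2d)+O(1+|x|)$. Put $W=d\cdot w/|Ax|$ and $N(x)=Ax/|Ax|$. Then

$$\nabla W=w\,\bigl(N+O(1/|x|)\bigr). \tag{4}$$

Choose $c$ so small that, for large $|x|$, we have $w\le w(x)^{1/2}$ on the ball of radius $c|x|$. By (4), the part of any path from $0$ to $x$ after its last visit to this ball has $\rho$-length at least $(1-C/|x|)W(x)$.

Conversely, follow $t\mapsto e^{-At}x$ until it reaches the ball, and then go straight to $0$. By (4), this path has $\rho$-length at most $(1+C/|x|)W(x)$. ∎

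We record three consequences for large $|x|$:

$$\log r(x)\sim\frac{x\cdot Ax}{2d},\qquad w(x)\asymp|x|\,r(x),\qquad \int_{[0,x]}w\,ds\le Cr(x). \tag{5}$$

The last holds because the radial derivative of $\log w$ at a distant point $z$ is at least $c|z|$.

### A.2 Proof of Theorem 2(a)

We use the local Poisson comparison of [6, 7, 12], keeping track of how small the density may be.

**Local estimate.** Put $h=n^{-\epsilon/(6d)}$. Fix $z\in Z_{\epsilon/2}$, and set $m=nf(z)$ and $s=m^{-1/d}\log n$. By (5), $|z|\le C\sqrt{\log n}$ and $m\ge n^{\epsilon/3}$. Hence $m^{1/d}h\ge1/h$ and $s\le h^2\log n$.

Let $U_j$ be the ball of radius $jh$ about $z$. On $U_{12}$ we have $f=f(z)(1+O(h\sqrt{\log n}))$. Compare $n$ with Poisson variables of means $n(1\pm h)$. This couples the sample with homogeneous Poisson processes $Q^\pm$ of intensities $m(1\pm\sqrt h)$. The following hold except with probability smaller than every power of $1/n$.

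1. Within $U_{12}$, the sample contains $Q^-$ and is contained in $Q^+$.
2. Every open ball of radius $s$ centered in $U_{11}$ meets $Q^-$.
3. For $u,v\in Q^\pm\cap U_{10}$, the leapfrog distance in $Q^\pm$ is $\kappa m^{-1/d}\bigl(|u-v|+O(h^{5/4})\bigr)$.

Property 2 is a union bound, using $(\log n)^d\gg\log n$. For property 3, apply (2), after rescaling, to all pairs at distance at least $h^{3/2}$ in a grid of mesh $s$. By property 2, closer pairs cost $O(s(h^{3/2}+s))$, and moving an endpoint by $O(s)$ costs $O(s^2)$. Both costs are within the stated error.

The open ball having a hop of a shortest path as a diameter contains no point of the configuration. So by property 2, in each of the three configurations, such hops from $U_{10}$ have length at most $2s$.

Let $u,v\in U_3$ be data points, and choose points of $Q^-$ within $s$ of them. The shortest $Q^-$-path between the chosen points stays in $U_9$. Otherwise it has a vertex in $U_{10}\setminus U_9$, and property 3 makes its cost both at least $(12-o(1))\kappa m^{-1/d}h$ and at most $(6+o(1))\kappa m^{-1/d}h$. This path therefore consists of data points, and it bounds $\mathrm{LF}(u,v)$ from above.

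For the lower bound, stop a shortest data path from $u$ to $v$ at its first vertex outside $U_9$, if there is one. The result is a $Q^+$-path in $U_{10}$ whose endpoints are at least $|u-v|$ apart. Together,

$$\rho_n(u,v)=w(z)\bigl(|u-v|+O(h^{5/4})\bigr). \tag{6}$$

With high probability all this holds simultaneously for $z$ in an $h$-net of $Z_{\epsilon/2}$. The claim about hops now follows from (5).

**Global estimate.** A $\rho$-geodesic between $x,y\in Z_\epsilon$ stays where $r\le r(x)+r(y)$, hence in $Z_{\epsilon/2}$. Cut it into pieces of Euclidean length $h$, the last possibly shorter, and move the cut points to data points within distance $s$. Summing (6) gives

$$\rho_n(x,y)\le(1+Ch^{1/4})\rho(x,y)+Ch\,w(y).$$

Conversely, along a shortest data path from $u_0=x$ to $y$, let $u_{j+1}$ be the first vertex after $u_j$ at distance at least $h$ from $u_j$. As long as $u_0,\dots,u_j\in Z_{\epsilon/2}$, (6) gives

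$$\rho(x,u_{j+1})\le(1+Ch^{1/4})\rho_n(x,u_{j+1}).$$

By the upper bound just proved, $r(u_{j+1})\le Cn^{(1-\epsilon)/d}$. So $u_{j+1}\in Z_{\epsilon/2}$ and the induction continues. The last $u_j$ is within $h$ of $y$, whence

$$\rho(x,y)\le(1+Ch^{1/4})\rho_n(x,y)+Ch\,w(y).$$

Finally, $w(y)\le C\sqrt{\log n}\,r(y)$. ∎

### A.3 Proof of Theorem 2(b)

Let $X$ be the sample. Chu, Miller and Sheehy [5] proved that for any finite set $X$ and $x,y\in X$,

$$\mathrm{LF}(x,y)=4\inf_{\gamma:x\to y}\int_\gamma\operatorname{dist}(z,X)\,ds .$$

Put

$$\delta_i(z)=\min\{\operatorname{dist}(z,X\setminus\{a_i\}),\,1+|z|\},\qquad Y_i=n^{1/d}\int_{[0,a_i]}\delta_i\,ds .$$

With high probability the unit ball meets $X$, and then $\rho_n(a_1,a_i)\le C(Y_1+Y_i)$.

If $|z|$ is large, $|u|\le c|z|$ and $u\cdot Az\ge|u||Az|/2$, then $f(z-u)\ge f(z)$. Hence, for every $z$ and $t\le1+|z|$, the ball of radius $t$ about $z$ has mass at least $cf(z)t^d$. It follows that

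$$\mathbb P[\delta_i(z)>t]\le\exp(-cnf(z)t^d).$$

Minkowski's inequality and (5) give $\mathbb E[Y_i^2\mid a_i]\le Cr(a_i)^2$.

Every positive power of $f$ is integrable, so with high probability all data lie in $\{f\ge n^{-1-\epsilon}\}$. On the part of this set outside $Z_\epsilon$, (5) gives

$$(1-2\epsilon)\log n\le\tfrac12x\cdot Ax\le(1+2\epsilon)\log n .$$

Since $r^2f\le C|x|^{-d}$, the integral of $r^2f$ over this shell is at most $C\epsilon$. Markov's inequality handles the terms $Y_i^2$. The terms $Y_1^2$ contribute $o_P(1)$, because $Y_1=O_P(1)$ and $P(Z_\epsilon)\to1$. ∎

## B Shortest paths in the tails

In Appendices B–D we take $d=2$. Constants may depend on $f$ and $o$, and expectations are conditional on $o$. Define

$$H(x,y)=\rho(o,x)+\rho(o,y)-\rho(x,y),$$

and define $H_n$ likewise from $\rho_n$. This is the amount saved by not traveling through $o$. We show that it is small unless the inner point lies near the flow line of the outer one.

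Let $\chi(y)=(|y|/|y\cdot e_1|)^{3/4}$. It depends only on the direction of $y$ and is integrable over the circle. For a constant $C_*$, define the tube

$$\mathcal T(y)=\bigl\{x:\ |x-e^{-At}y|\le C_*\chi(y)(1+|e^{-At}y|)^{3/4}\text{ for some }t\ge0\bigr\}.$$

**Lemma 8.** *There are $C_*,C,M_0$ such that*

$$H(x,y)\le Cr(x)|x|^{-1/2}$$

*whenever $|x|\ge M_0$, $r(x)\le r(y)$ and $x\notin\mathcal T(y)$. With high probability the same holds for $H_n$ and all data points $x,y\in Z_\epsilon$.*

*Proof.* We treat $H_n$ on the event of Theorem 2(a), with $n$ so large that $n^{-c}\le1/|z|$ on $Z_\epsilon$. The proof for $H$ is the same without the approximation errors.

**Step 1: a chain of almost optimal descents.** Put $r_*=r(x)|x|^{1/2}$. Follow a shortest path from $z_0=y$ to $x$. While $r(z_j)>r_*$, let $z_{j+1}$ be the first later vertex with $r\le r(z_j)/2$. By the hop bound, $r(z_{j+1})\ge r(z_j)/3$. The chain ends at a point $z$ with $r(z)\le r_*$.

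Whenever $r(z_j)>r_*$, we have $|z_j|\ge c|x|$ by (5), and

$$r(x)\le Cr(z_j)|z_j|^{-1/2}.$$

Indeed, this is immediate if $|z_j|\le C'|x|$. If $|z_j|>C'|x|$ with $C'$ large, then $r(x)\le r(z_j)^{1/2}$ by (5).

Now $\rho_n(z_j,z_{j+1})=\rho_n(z_j,x)-\rho_n(z_{j+1},x)$. Theorem 2(a) and the triangle inequality give

$$\rho(z_j,z_{j+1})\le r(z_j)-r(z_{j+1})+Cr(z_j)|z_j|^{-1/2}. \tag{7}$$

**Step 2: each descent follows $-N$.** Let $\sigma$ be a $\rho$-geodesic from $z_{j+1}$ to $z_j$, with Euclidean length $l_j$ and unit tangent $\tau$. By (7), $r\in[r(z_j)/4,2r(z_j)]$ on $\sigma$. So by (5), points of $\sigma$ have norm comparable to $|z_j|$, we have $w\asymp|z_j|r(z_j)$ on $\sigma$, and $l_j\asymp1/|z_j|$.

Integrate (4) along $\sigma$, and compare with (7) using Lemma 1. This gives

$$\int_\sigma w\,(1-N\cdot\tau)\,ds\le Cr(z_j)|z_j|^{-1/2},$$

and hence $\int_\sigma|\tau-N|^2ds\le Cl_j|z_j|^{-1/2}$. By Cauchy–Schwarz,

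$$z_j-z_{j+1}=l_j\bigl(N(z_j)+O(|z_j|^{-1/4})\bigr).$$

Traverse each segment $[z_j,z_{j+1}]$ in time $l_j/|Az_j|$. The resulting curve $p$ from $y$ to $z$ satisfies $|p'+Ap|\le C|p|^{3/4}$.

Let $\omega_1$ be the least eigenvalue of $A$. Then $(|p|^{1/4})'\le-\frac{\omega_1}4|p|^{1/4}+C$, so $|p(t)|\le C(1+|y|e^{-\omega_1t})$. Variation of constants gives

$$|p(t)-e^{-At}y|\le C(1+|y|e^{-\omega_1t})^{3/4}\le C\chi(y)(1+|e^{-At}y|)^{3/4}, \tag{8}$$

where we used $|e^{-At}y|\ge|y\cdot e_1|e^{-\omega_1t}$.

**Step 3: the last stretch.** Since $z$ lies on a shortest path from $y$ to $x$,

$$H_n(x,y)\le H_n(x,z)\le H(x,z)+Cr(x)|x|^{-1/2}.$$

Take a $\rho$-geodesic from $x$ to $z$. If it contains a point $z'$ with $r(z')\le r(x)|x|^{-1/2}$, then $H(x,z)\le2\rho(o,z')$ and we are done.

Otherwise (5) gives $w\ge cr_*$ along the geodesic, while $\rho(x,z)\le2r_*$. So $|x-z|\le C$. By (8), $x\in\mathcal T(y)$ if $C_*$ is large enough. ∎

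**Lemma 9.** *For $M\ge M_0$,*

$$\int_{|x|>M}r(x)^2\bigl(|x|^{-1}+\mathbf 1_{\mathcal T(y)}(x)\bigr)f(x)\,dx\le C\chi(y)M^{-1/4}.$$

*Proof.* We claim that the tube meets the shell $s\le|x|\le2s$ in area at most $C\chi s^{7/4}$. This is trivial if $s\le C'\chi^4$. For larger $s$, only the part of the flow line with norm in $[s/2,4s]$ contributes. That part has length $O(s)$, and the tube around it has width $O(\chi s^{3/4})$. This proves the claim. Now use $r^2f\le C|x|^{-2}$ and sum over dyadic shells. ∎

## C Proof of Lemma 3

A *ray* is a semi-infinite minimizing geodesic. It has *direction* $\theta$ if $\gamma(t)/|\gamma(t)|\to\theta$. A *$\theta$-ray* from $x$ is a subsequential limit of geodesics from $x$ to $s\theta$ as $s\to\infty$.

**Directions of $\theta$-rays.** If $z$ lies on a geodesic from $x$ to $s\theta$, then $H(z,s\theta)\ge2\rho(o,z)-2\rho(o,x)$. By Lemma 8, $z\in\mathcal T(s\theta)$ once $|z|$ is large and $r(z)\le r(s\theta)$.

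In the round case we may take $e_1=\theta$, and every $\theta$-ray has direction $\theta$. In the elongated case with $\pm\theta\cdot e_1>0$, the flow lines of $s\theta$ converge on bounded sets to a half-axis. So every $\theta$-ray has direction $\pm e_1$.

The functions $\rho(\cdot,s\theta)-\rho(o,s\theta)$ are locally equi-Lipschitz. Let $\beta$ be a subsequential limit. It is $1$-Lipschitz for $\rho$, and from every $x$ it decreases at unit rate along some $\theta$-ray. Wherever $\beta$ is differentiable,

$$\nabla\beta(x)=-w(x)\tau, \tag{9}$$

with $\tau$ the initial unit tangent of that ray.

Two distinct rays from $x$ meet only at $x$, so they divide the plane into two regions. If both have direction $\theta$, one region is *thin*: its points satisfy $z/|z|\to\theta$ as $|z|\to\infty$.

**Round tails.** We adapt a planarity argument from first-passage percolation [18]. Fix $x$. For each direction shared by two rays from $x$, choose one thin region.

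Regions belonging to different directions are disjoint. Indeed, the boundary rays of one cannot cross those of the other, and cannot remain in the other's thin region. So there are only countably many such directions.

The set of pairs $(x,\theta)$ admitting two rays is a projection of a Borel set, hence Lebesgue measurable. By Fubini's theorem, for almost every $\theta$, almost every $x$ has just one ray of direction $\theta$. By (9), all subsequential limits $\beta$ then have the same gradient almost everywhere. They all vanish at $o$, so they coincide.

**Elongated tails.** Using a cutoff, change $f$ inside a large closed disc $Q$ so that $\log f$ is strictly concave everywhere. Normalization is irrelevant here. The new weight $\tilde w$ has Gauss curvature $-\tilde w^{-2}\operatorname{tr}\nabla^2\log\tilde w<0$. Thus the new distance $\tilde\rho$ defines a Hadamard surface, in which every geodesic is minimizing.

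We claim that only one $\tilde\rho$-ray from $0$ has direction $e_1$. Otherwise there is a thin region $\Omega$, which is a sector in geodesic polar coordinates. Let $t=\tilde\rho(0,z)$, and let $\omega_1<\omega_2$ be the eigenvalues of $A$. As $z\to\infty$ in $\Omega$, Lemma 1 and (5) give

$$\tilde w^2\sim t^2|Az|^2/4\sim\omega_1t^2\log t,\qquad \operatorname{tr}\nabla^2\log\tilde w\to\frac{\omega_1+\omega_2}2>\omega_1 .$$

So the curvature is at most $-1/(t^2\log t)$ for large $t$. The function $t\log t$ solves $y''=y/(t^2\log t)$. By Sturm comparison, the polar Jacobian in $\Omega$ is at least $ct\log t$.

The Euclidean area of $\Omega\cap\{t\le t_1\}$ is therefore at least

$$c\int_{C}^{t_1}\frac{t\log t}{t^2\log t}\,dt\ge c'\log t_1 .$$

But this set lies in a disc of radius $O(\sqrt{\log t_1})$ and $\Omega$ is thin, so its area is $o(\log t_1)$. This contradiction proves the claim.

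Hence, for all $\theta$ with $\theta\cdot e_1>0$, the points $s\theta$ converge to one point $\xi$ of the visual boundary of $\tilde\rho$. We use two standard facts [2, Chapter II.8]. As $y\to\xi$, the functions $\tilde\rho(\cdot,y)-\tilde\rho(0,y)$ converge locally uniformly. If also $z'\to z$, the geodesics from $z'$ to $y$ converge to the ray from $z$ to $\xi$.

Fix $x$ and a closed disc $Q'$ containing $x$ and $Q$ in its interior. Let $y_j,y_j'\to\xi$. Let $z_j$ be the last point in $Q'$ of a $\rho$-geodesic from $x$ to $y_j$, and pass to a subsequence with $z_j\to z$.

After $z_j$ this geodesic is a $\tilde\rho$-geodesic, so the ray from $z$ to $\xi$ avoids the interior of $Q'$. Hence the $\tilde\rho$-geodesic from $z_j$ to $y_j'$ eventually avoids $Q$. It follows that

$$\rho(x,y_j')-\rho(x,y_j)\le\tilde\rho(z_j,y_j')-\tilde\rho(z_j,y_j)=\tilde\rho(0,y_j')-\tilde\rho(0,y_j)+o(1).$$

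The two sequences were arbitrary, so the bounded quantity $\rho(x,y)-\tilde\rho(0,y)$ converges as $y\to\xi$. This gives $\beta_+$, and $\beta_-$ is obtained in the same way.

**Square integrability.** We have $H_\infty(x,\theta)=\lim_sH(x,s\theta)$. Lemmas 8 and 9 and Fatou's lemma give

$$\int_{|x|>M_0}H_\infty(x,\theta)^2\,dP(x)\le C\chi(\theta).$$

On $|x|\le M_0$ the kernel is bounded. ∎

## D Derivation of the properties of the $b_i$'s (proof of Theorem 4)

Give $\mathbb R^n$ the inner product $\langle p,q\rangle=n^{-1}\sum p_iq_i$. A matrix $k$ acts by $(kq)_i=n^{-1}\sum_jk_{ij}q_j$, and its norm $\|k\|=(n^{-2}\sum k_{ij}^2)^{1/2}$ dominates its operator norm. Write $p\otimes q$ for the matrix $(p_iq_j)$.

Let $R_i=\rho_n(o,a_i)$ and $g_n=nG/\kappa^2$. The operator $g_n$ has eigenvalues $\lambda_\ell/\kappa^2$ and unit eigenvectors $\psi_\ell=\sqrt n\,q_\ell$. Moreover, $\sqrt n\,b_i(\ell)=|\lambda_\ell|^{1/2}\psi_\ell(i)$.

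### D.1 Bulk vectors and tail vectors

Let

$$F=\Bigl\{y:\ \log\log n\le|y|\le\frac{\sqrt{\log n}}{\log\log n}\Bigr\}.$$

On $F$ we have $r\le n^{o(1)}$ and $r^2f\sim4/|Ay|^2$. Since $\int d\theta/|A\theta|^2=2\pi\det\Sigma$,

$$\int_Fr^2\,dP\sim\Lambda,\qquad \int_{Z_\epsilon\setminus F}r^2\,dP=O(\log\log\log n). \tag{10}$$

Put $\theta_i=a_i/|a_i|$. For $u\in L^2(P)$ and $v\in L^2(\nu)$, define

$$(Iu)_i=u(a_i),\qquad (Jv)_i=\Lambda^{-1/2}v(\theta_i)\,r(a_i)\mathbf 1_F(a_i).$$

Then, in probability,

$$\langle Iu,Iu'\rangle\to\int uu'\,dP,\qquad \langle Jv,Jv'\rangle\to\int vv'\,d\nu,\qquad \langle Iu,Jv\rangle\to0 . \tag{11}$$

The first limit is the law of large numbers. For bounded $v,v'$, the second follows from Chebyshev's inequality, since the summands are at most $n^{o(1)}$. It extends to $L^2(\nu)$ because $\mathbb E\|Jv\|^2\le C\|v\|^2$. The third holds because $\int_Fu^2\,dP\to0$.

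Theorem 2 and (10) also give

$$\|\Lambda^{-1/2}R-J1\|\to0\quad\text{in probability.} \tag{12}$$

For a kernel $k(x,\theta)$, put $[k]_{ij}=k(a_i,\theta_j)(J1)_j$. Every kernel used below is bounded by $r(x)v(\theta)$ for some $v\in L^2(\nu)$. The diagonal and the first row of $[k]$ are then negligible, and

$$\mathbb E\|[k]\|^2\le C\|k\|_{L^2(P\times\nu)}^2+o(1). \tag{13}$$

### D.2 Decomposition of $G$

**Lemma 10.** *The matrix $E=\Lambda^{-1/2}(g_n-2R\otimes R)$ satisfies*

$$\bigl\|E+2[H_\infty]+2[H_\infty]^T\bigr\|\to0\quad\text{in probability.}$$

*Proof.* Write $H_{ij}=H_n(a_i,a_j)$, so that $0\le H_{ij}\le2\min(R_i,R_j)$. Then

$$\sqrt\Lambda\,E_{ij}=-2H_{ij}(R_i+R_j)+H_{ij}^2,\qquad \sqrt\Lambda\,|E_{ij}|\le2H_{ij}(R_i+R_j)\le8R_iR_j .$$

Fix $\epsilon$ and $M$. By symmetry, it suffices to consider entries with $x=a_i$, $y=a_j$ and $r(x)\le r(y)$. We first bound the contributions of four classes of entries to $\|E\|^2$.

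1. *Entries with $y\notin Z_\epsilon$.* They contribute at most $C\Lambda^{-1}\|R\|^2\,n^{-1}\sum_{a_j\notin Z_\epsilon}R_j^2$. By (12) and Theorem 2(b), this is small in probability when $\epsilon$ is small.

2. *Diagonal entries in $Z_\epsilon$.* There $R_i\le Cr(a_i)$ and $r^2\le n^{1-\epsilon}$. They contribute $O_P(n^{-\epsilon})$.

3. *Off-diagonal entries in $Z_\epsilon$ with $|x|>M$.* By Lemma 8, with high probability,
$$\Lambda E_{ij}^2\le Cr(y)^2r(x)^2\bigl(|x|^{-1}+\mathbf 1_{\mathcal T(y)}(x)\bigr).$$
By Lemma 9, the resulting bound on the contribution has expectation at most
$$C\Lambda^{-1}M^{-1/4}\int_{Z_\epsilon}r^2\chi\,dP\le CM^{-1/4}.$$

4. *Entries with $|x|\le M$ and $y\in Z_\epsilon\setminus F$.* There $\sqrt\Lambda|E_{ij}|\le C_Mr(y)$. By (10), they contribute $o_P(1)$.

The remaining entries have $|x|\le M$ and $y\in F$. Since $r\le n^{o(1)}$ on $F$, Theorem 2(a) gives $H_{ij}=H(x,y)+o(1)$. Hence, uniformly,

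$$E_{ij}=-2\bigl(H(x,y)+o(1)\bigr)(J1)_j .$$

For $|x|\le M$, the difference $H(x,s\theta)-H_\infty(x,\theta)$ is bounded, and it tends to zero for almost every $\theta$. By dominated convergence in polar coordinates, replacing $H(x,y)$ with $H_\infty(x,\theta_j)$ changes this block by $o_P(1)$ in norm.

Finally, by (13) and Lemma 3, the rows of $[H_\infty]$ with $|a_i|>M$ have small norm when $M$ is large. Let $n\to\infty$, then $M\to\infty$, then $\epsilon\to0$. ∎

### D.3 The first coordinate

Let $\hat R=R/\|R\|$ and $t=2\Lambda^{-1/2}\|R\|^2=(2+o_P(1))\sqrt\Lambda$. Then

$$\Gamma:=\Lambda^{-1/2}g_n=t\,\hat R\otimes\hat R+E,\qquad \|E\|=O_P(1).$$

By Weyl's inequality, $\Gamma$ has one eigenvalue $t+O_P(1)$, and the others are $O_P(1)$. This proves the assertion about $\lambda_1$. Projecting the eigenvalue equation orthogonally to $\hat R$ gives, after a choice of sign,

$$\psi_1=\hat R+O_P(1/t)=J1+o_P(1). \tag{14}$$

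Write $H_\infty=\bar H-B$, where $\bar H=\rho(o,\cdot)-\bar\beta\in L^2(P)$. By (13),

$$[H_\infty]=I\bar H\otimes J1-\sum_{k\le m}s_k\,Iu_k\otimes Jv_k+\mathrm{rem}_m, \tag{15}$$

where $\mathrm{rem}_m$ denotes a matrix whose norm tends to zero in probability as $n\to\infty$ and then $m\to\infty$.

Each $v_k$ has mean zero. So (11) and (15) give $[H_\infty]J1=I\bar H+o_P(1)$. The vector $[H_\infty]^TJ1$ is supported in $F$. Therefore

$$(\Gamma\psi_1)_i\approx2\rho(o,a_i)-2\bar H(a_i)=2\bar\beta(a_i).$$

The formula for $b_i(1)$ follows from

$$\lambda_1^{1/2}\psi_1=\kappa^2(\Lambda/\lambda_1)^{1/2}\,\Gamma\psi_1 .$$

### D.4 The remaining coordinates

Let $\Pi$ be the projection orthogonal to $\psi_1$. The remaining eigenpairs of $\Gamma$ are eigenpairs of $\Pi\Gamma\Pi$.

By (14), $t\|\Pi\hat R\|^2=O_P(1/t)$. By (11) and (14), up to errors $o_P(1)$, the projection $\Pi$ annihilates $J1$ and fixes each $Iu_k$ and $Jv_k$. Lemma 10 and (15) now give

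$$\Pi\Gamma\Pi=2\sum_{k\le m}s_k\bigl(Iu_k\otimes Jv_k+Jv_k\otimes Iu_k\bigr)+\mathrm{rem}_m .$$

By (11), the vectors in this sum can be made orthonormal by a change of size $o_P(1)$. The sum then has eigenvalues $\pm2s_k$, with eigenvectors $(Iu_k\pm Jv_k)/\sqrt2$. Weyl's inequality gives the limit of $|\lambda_\ell|/\sqrt\Lambda$.

If $s_k>0$, the Davis–Kahan theorem [3, Chapter VII] gives

$$\psi_\ell=(Iu\pm Jv)/\sqrt2+o_P(1),$$

where $u$ and $v$ are unit singular functions for $s_k$. For large $n$, the vector $Jv$ vanishes on $|a_i|\le M$. This proves the formula for $b_i(\ell)$. If $s_k=0$, the formula follows from $|\lambda_\ell|=o_P(\sqrt\Lambda)$. ∎

## E Derivation of the recovery results

Rescaling the $b_i$ only rescales $\lambda$. We use one sufficient condition from [14], also stated as [13, Theorem 6]: a set $S$ of indices lies in a single cluster if

$$\lambda|S|\ge\max_{i,j\in S}|b_i-b_j| . \tag{16}$$

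We also need two necessary conditions. The second is a form of the gap property studied in [16].

**Lemma 11.**

*(a) If $i,j$ lie in the same cluster, then $|b_i-b_j|\le2\lambda n$.*

*(b) For distinct clusters $\mathcal C,\mathcal C'$, there is a unit vector $e$ such that for all nonempty $S\subset\mathcal C$ and $S'\subset\mathcal C'$, the means of the $b_i$ over these sets satisfy*

$$e\cdot(\bar b_S-\bar b_{S'})\ge\lambda(|S|+|S'|).$$

*Proof.* Optimality in (1) gives $b_i=\mathbf x_i+\lambda\sum_{j\ne i}\zeta_{ij}$. Here $\zeta_{ij}=-\zeta_{ji}$, $|\zeta_{ij}|\le1$, and $\zeta_{ij}$ is the unit vector along $\mathbf x_i-\mathbf x_j$ when this difference is nonzero. This proves (a).

For (b), let $e$ point from the centroid of $\mathcal C'$ to that of $\mathcal C$. Average the identity over $S$ and over $S'$, subtract, and take the inner product with $e$. Pairs within $S$ or within $S'$ cancel. Indices outside $\mathcal C\cup\mathcal C'$ contribute a nonnegative amount, by monotonicity of the gradient of the norm. The other terms contribute at least

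$$\lambda\bigl(|\mathcal C|+|\mathcal C'|-|\mathcal C\setminus S|-|\mathcal C'\setminus S'|\bigr).\qquad∎$$

### E.1 Proof of Theorem 5

Use the norms of Appendix D, now with $g_n=n^{2/d}G/\kappa^2$. Let $g$ be the matrix defined like $g_n$ but with $\rho$ in place of $\rho_n$.

We have $|(g_n)_{ij}|\le2R_iR_j$, and similarly for $g$. Since $\int r^2dP<\infty$, Theorem 2 shows that the entries with an endpoint outside a large ball have small total norm. The other entries of $g_n-g$ tend to zero uniformly. Thus $\|g_n-g\|\to0$ in probability.

From here on, constants do not depend on the means. Let $\mu(i)$ be the mean of the component that generated $a_i$. Put $d_i=\rho(a_i,\mu(i))$ and $D=1+D_{\max}$. Since $f$ dominates each weighted component, Lemma 1 for a single Gaussian gives $\mathbb Ed_i^2\le C$. With probability at least $1-\delta/2$ we have $d_1\le C$, and by hypothesis we may assume $C\le D$.

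Let $\bar g$ be $g$ with each $a_i$ replaced by $\mu(i)$. We claim that

$$|g_{ij}-\bar g_{ij}|\le CD(1+d_i)(1+d_j).$$

If $d_i,d_j\le D$, this follows from the triangle inequality. Otherwise it follows from $|g_{ij}|\le2(2D+d_i)(2D+d_j)$ and $|\bar g_{ij}|\le2D^2$. So for large $n$, with probability at least $1-\delta$,

$$\|g_n-\bar g\|\le CD,$$

and every component has at least half its expected number of points.

The matrix $\bar g$ is constant on blocks of components, and it vanishes on the rows of the component of $a_1$. Its rank is therefore at most $K-1$. Write $(\tilde\lambda_\ell,\psi_\ell)$ for the eigenpairs of the operator $g_n$. Then $|\tilde\lambda_{L+1}|\le CD$. Rescale so that $b_i(\ell)=|\tilde\lambda_\ell|^{1/2}\psi_\ell(i)$.

Let $\Pi$ subtract from a vector its mean on each component. Since $\Pi\bar g=0$,

$$|\tilde\lambda_\ell|\,\|\Pi\psi_\ell\|^2\le\|\Pi(g_n-\bar g)\psi_\ell\|\le CD .$$

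By Markov's inequality, a fraction $1-\delta$ of the embedded points of component $k$ lies within $C\sqrt D$ of their mean $m_k$.

For two components with index sets $C_k,C_l$, put $z=n(\mathbf 1_{C_k}/|C_k|-\mathbf 1_{C_l}/|C_l|)$. Then $\|z\|\le C$ and $|\langle z,\bar gz\rangle|\ge2D_{\min}^2$. Hence

$$|m_k-m_l|^2=\sum_{\ell\le L}|\tilde\lambda_\ell|\langle\psi_\ell,z\rangle^2\ge|\langle z,g_nz\rangle|-CD\ge2D_{\min}^2-C'D .$$

Take $\lambda n$ to be a large constant times $\sqrt D$. By (16), each of the $K$ subsets lies in one cluster. By Lemma 11(a), these clusters are distinct when $D_{\min}^2/D$ is large enough. ∎

### E.2 Proof of Theorem 6

The tails are round. Let $\beta^0_\theta$ and $B_0$ be defined with the origin in place of $o$. By symmetry they exist for every $\theta$, and

$$B(x,\cdot)=B_0(x,\cdot)-z,\qquad z:=B_0(o,\cdot).$$

Identify directions with angles. If $x$ has polar coordinates $(t,\varphi)$, then $B_0(x,\theta)=h_t(\theta-\varphi)$, where $h_t$ is continuous, even and of mean zero. In particular, $B_0(\cdot,\theta)$ has mean zero on every centered circle. So **each $u_k$ has the same $P$-mean on $S_1$ and $S_2$.**

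We next show that $u_1$ is nonconstant on $S_1$.

If $x$ and $y$ lie on the same side of a line through the origin, then $x$ is at least as $\rho$-close to $y$ as to its mirror image. To see this, reflect the part of a path after it crosses the line. Hence $h_t$ is nondecreasing on $[0,\pi]$.

For $t>0$ it is not constant. Otherwise $\beta^0_\pi(te_1)=\beta^0_0(te_1)=-\rho(0,te_1)$. Take a $\pi$-ray from $te_1$ along which $\beta^0_\pi$ decreases at unit rate. Since $\beta_\pi^0\ge-\rho(0,\cdot)$, the segment $[0,te_1]$ followed by this ray is minimizing. It is then smooth, hence radial, contradicting the direction of the ray.

For $m\ge1$, the Fourier coefficients are

$$\hat h_t(m)=-\frac1\pi\int_0^\pi\frac{\sin m\varphi}{m}\,dh_t(\varphi).$$

Since $|\sin m\varphi|\le m\sin\varphi$ on $[0,\pi]$, we get $\hat h_t(1)\ne0$ and $|\hat h_t(m)|\le|\hat h_t(1)|$.

The operator $B_0^*B_0$ is diagonal in the Fourier basis, with eigenvalues $\int|\hat h_{|x|}(m)|^2dP(x)$. Its largest eigenvalue $c_1$ is thus attained by the first harmonics. Moreover,

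$$B^*B=B_0^*B_0+z\otimes z,$$

and $\hat z(1)\ne0$ almost surely, because $o\ne0$. So $s_1^2>c_1$, and any top right singular function satisfies

$$v=\langle z,v\rangle\,(s_1^2-B_0^*B_0)^{-1}z .$$

Thus $s_1$ is simple and $\hat v_1(1)\ne0$. On the circle of radius $t$, the first Fourier coefficient of $u_1$ is $\hat h_t(1)\hat v_1(1)/s_1\ne0$, as required.

Now multiply the embedding by $\sqrt n\,\Lambda^{-1/4}$. By Theorem 4, with high probability the image of the data in $S_1$ has diameter at least some $c>0$. If it lies in one cluster, Lemma 11(a) gives $\lambda n\ge c/2$.

If the data in $S_2$ lie in a different cluster, Lemma 11(b) bounds the distance between the two embedded means away from zero. But Theorem 4 and the equality of means show that this distance tends to zero. ∎

### E.3 Proof of Theorem 7

**Part (a).** A fraction $1-\delta$ of each component lies within a distance of its mean that does not depend on $\Delta$. Apply (16) and Lemma 11(a).

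**Part (c).** The three-dimensional density has Gaussian tails and decreases in $|x_1|$ and $|x_3|$. Projection onto the $x_2$-axis therefore shortens paths. So $D_{\max}=2D_{\min}$ and $D_{\min}\ge c\Delta$, and Theorem 5 applies.

**Part (b).** The tails of (3) are elongated. Put

$$u=\beta_++\beta_-\ \text{ if }L=1,\qquad u=\beta_+-\beta_-\ \text{ if }L\ge2 .$$

We will verify two properties.

1. The laws of $u$ under the two small components have a common median $m$.
2. The law of $u$ under the large component has no atom of mass $1/2$ or more.

These suffice. By Lemma 3 and Theorem 4, after rescaling there are unit vectors $\xi_n\in\mathbb R^L$ and numbers $\eta_n\to0$ such that

$$|b_i-u(a_i)\xi_n|\le\eta_n$$

for all but $o_P(n)$ indices. Call these indices good.

Suppose the mixture is $\alpha$-recovered. By property 2, there is $c>0$ such that every interval of length $c$ has mass less than $1/2$. So with high probability the cluster of the large component contains two good points whose values of $u$ differ by at least $c$. Lemma 11(a) gives $\lambda n\ge c/3$.

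Let $\mathcal C,\mathcal C'$ be the clusters of the small components, and take $e$ from Lemma 11(b). Interchanging them if necessary, assume $e\cdot\xi_n\ge0$. Let $S$ consist of the good points of $\mathcal C$ with $u\le m$, and $S'$ of the good points of $\mathcal C'$ with $u\ge m$.

Since $\alpha>1/2$, both sets have size at least $c'n$. So $\lambda(|S|+|S'|)$ is bounded away from zero. Yet $e\cdot(\bar b_S-\bar b_{S'})\le2\eta_n$, contradicting Lemma 11(b).

*Verification for $L\ge2$.* The reflection $x_1\mapsto-x_1$ preserves each component and changes the sign of $u-u(0)$. This gives property 1.

A ray cannot have both directions $\pm e_1$, so $\nabla u\ne0$ almost everywhere by (9). A locally Lipschitz function has zero gradient almost everywhere on each level set. Hence the level sets of $u$ are null, which gives property 2.

*Verification for $L=1$.* The reflection $x_2\mapsto-x_2$ preserves $u$ and exchanges the small components. This gives property 1.

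The square $[-4,4]^2$ carries more than half of the large component. For property 2, it is therefore enough to show that $\nabla u\ne0$ almost everywhere in this square. Write $f=c\,e^{-x_1^2/6}V(x)$, where

$$V(x)=e^{-x_2^2/4}+\tfrac{\sqrt6}4e^{-x_1^2/3}\bigl(e^{-(x_2-\Delta)^2/2}+e^{-(x_2+\Delta)^2/2}\bigr).$$

Fix $M\ge4$, to be chosen below, and let $\Delta$ be large. On the strip $|x_2|\le M+1$, the function $V$ is uniformly close to $e^{-x_2^2/4}$ and satisfies $x_2\partial_2V\le-cx_2^2$. Outside the strip, $V<1\le V(x_1,0)$. Hence $w(x)\ge w(x_1,0)$ everywhere, and projection onto the $x_1$-axis shortens paths.

Consequently,

$$\Psi(x):=\beta_+(x)-\beta_+(0)+\int_0^{x_1}w(t,0)\,dt$$

satisfies $0\le\Psi(x)\le\rho(x,(x_1,0))$. On the square this is at most a constant $C_0$ independent of $\Delta$. Along a ray $\gamma$ from a point $x$ of the square on which $\beta_+$ decreases at unit rate, we get

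$$\int_\gamma\bigl(w(z)-w(z_1,0)\bigr)\,ds\le\Psi(x)\le C_0 .$$

In the strip, the integrand is at least $c_0(e^{z_2^2/8}-2)$, with $c_0$ independent of $M$ and $\Delta$. Choose $M$ so that $c_0(e^{M^2/8}-2)>C_0$. Then $\gamma$ cannot cross the band $M\le|z_2|\le M+1$, so it stays in the strip. Finiteness of the integral also gives $\liminf|z_2|=0$ along $\gamma$. The same statements hold for $\beta_-$.

Suppose now that $x$ lies in the square, $x_2>0$, both $\beta_\pm$ are differentiable at $x$, and $\nabla u(x)=0$. By (9), the two rays from $x$ join into one smooth geodesic in the strip. On this geodesic $z_2$ has a positive local maximum.

At that maximum the tangent is horizontal. The geodesic equation, in Euclidean arclength, then gives $z_2''=\partial_2\log w>0$, which is impossible. The case $x_2<0$ is symmetric. This proves property 2. ∎
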